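\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\mex}{mex}
\DeclareMathOperator{\lcm}{lcm}

\newcommand{\imark}{i\textsc{-Mark}}
\newcommand{\G}{\mathcal G}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of convergence for the game $\imark(\{1\},D)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Sopena's impartial game $\imark(\{1\},D)$, a move either subtracts $1$ from the current positive integer or divides it exactly by an element of $D$. Nivasch and Rubinstein (2025) proved that when $|D|=2$ the game has a \emph{convergence} property: if the Sprague--Grundy recurrence is started anywhere from a wrong value, but is supplied with correct values for the division moves, then it corrects itself within a bounded number of steps. Their proof has three cases, with a special analysis for $D=\{2,3\}$.

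We give a short proof with no cases, which works for every finite nonempty set $D$ of integers greater than $1$. For $D=\{d_1,d_2\}$ with $d_1<d_2$ it gives a bound of $4d_1+2$ steps. This improves the earlier bound for every pair, and it is optimal for $D=\{2,3\}$.
\end{abstract}

\section{Introduction}

Let $S$ be a finite set of positive integers and $D$ a finite set of integers greater than $1$. In the game $\imark(S,D)$, due to Sopena \cite{Sopena}, two players take turns reducing a heap of tokens. A heap of size $n>0$ may be reduced to size $n-s$, where $s\in S$ and $s\le n$, or to size $n/d$, where $d\in D$ and $d\mid n$. Whoever is unable to move loses.

We are concerned with the case $S=\{1\}$. In $\imark(\{1\},\{2,3\})$, for instance, a heap of size $12$ can become one of size $11$, $6$, or $4$, while a heap of size $11$ can only become one of size $10$.

\subsection{The Sprague--Grundy function}

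The positions reachable from $n$ in a single move are the \emph{followers} of $n$. The \emph{Grundy value} of $n$ is
\[
\G(n)=\mex\{\G(n') : n' \text{ is a follower of } n\},
\]
where $\mex A$ is the least nonnegative integer outside $A$. The player about to move loses exactly when the Grundy value is $0$, and the Grundy values also determine how to play on several heaps at once; see \cite{WW}. Our convergence proof uses only one property of $\mex$, namely that $\mex A=0$ if and only if $0\notin A$.

\subsection{\boldmath Previous work on $\imark$}

The basic problem is to compute $\G(n)$, for fixed $S$ and $D$, in time polynomial in $\log n$. For a number of games with one divisor, Sopena \cite{Sopena} and later Friman and Nivasch \cite{FN} achieved this by describing the Grundy sequence explicitly. The latter authors also showed that in $\imark(\{1\},\{2,3\})$ each of the values $0,1,2$ recurs with bounded gaps.

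Nivasch and Rubinstein \cite{NR} introduced the notion of convergence for $\imark$, which we recall in Section~\ref{sec_technique}, and showed that it leads to a polynomial-time algorithm. Their main theorem states that convergence occurs in a bounded number of steps in $\imark(\{1\},\{d_1,d_2\})$ whenever $1<d_1<d_2$. They prove it separately for $d_1=2$, $d_2\ge4$ (with the bound $4d_2+3$), for $d_1\ge3$ (with the bound $d_1^2d_2^2+d_2+1$), and for $d_1=2$, $d_2=3$ (with the bound $64$). The third case rests on two further lemmas and on an examination of residues modulo $18$. They ask for an extension of the theorem to more games. We are not aware of any other proof of it.

\subsection{Our results}

We prove, by a single short argument, that convergence occurs in a bounded number of steps in $\imark(\{1\},D)$ for every finite nonempty $D$. For two divisors $d_1<d_2$ we obtain the bound $4d_1+2$, which is smaller than the bound of \cite{NR} in each of the three cases. For $D=\{2,3\}$ our bound is $10$, and we show that it cannot be lowered.

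The proof is self-contained, but it builds on an idea from \cite{NR}: a division move to a position of value $0$ forces a nonzero value, which can in turn force a $0$ at the next position. To make this happen, \cite{NR} looks for a position $p$ of value $0$ and a divisor $d\in D$ such that $dp+1$ has no division moves. The whole case analysis there is devoted to finding such a pair. Our observation is that \emph{any} position $p>0$ of value $0$ will do, provided $dp$ lies beyond the starting point. We simply walk upwards from $dp$ until the run of forced nonzero values ends.

\section{The convergence technique}\label{sec_technique}

We state the definitions of \cite{NR} for $S=\{1\}$. The \emph{division followers} of a position $m\ge1$ are the numbers $m/e$ with $e\in D$ and $e\mid m$. A \emph{guess sequence} starting at position $n\ge0$ is a sequence $g(n),g(n+1),\ldots$ such that
\begin{equation}\label{eq_guess}
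g(m)=\mex\bigl(\{g(m-1)\}\cup\{\G(m/e): e\in D,\ e\mid m\}\bigr)\qquad\text{for all } m>n.
\end{equation}
Its first term $g(n)$, the \emph{seed}, is any integer between $0$ and the number of followers of $n$. Thus the true values are used for division followers, and an error can be passed on only through the term $g(m-1)$. The true sequence $\G(n),\G(n+1),\ldots$ is itself a guess sequence.

By (\ref{eq_guess}), two guess sequences that agree at one position agree at all later ones. \emph{Convergence occurs in at most $c$ steps} if, for every $n\ge0$, all the guess sequences starting at $n$ agree at position $n+c$. From there on they all coincide with $\G$.

The interest of this property is algorithmic. For a fixed game in which convergence occurs in a bounded number of steps, the dynamic programming algorithm of \cite[Section~2.1]{NR} computes $\G(n)$ in time polynomial in $\log n$.

\section{\boldmath Convergence in $\imark(\{1\},D)$}\label{sec_proof}

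\begin{theorem}\label{thm_main}
Let $D$ be a finite nonempty set of integers greater than $1$, and put $d=\min D$ and $L=\lcm D$. Then in $\imark(\{1\},D)$ convergence occurs in at most $(d+1)L+d-1$ steps. If $|D|=2$, it occurs in at most $4d+2$ steps.
\end{theorem}

\begin{definition}
A position $m\ge1$ is \emph{marked} if it has a division follower of Grundy value $0$, and \emph{unmarked} otherwise.
\end{definition}

Being marked does not depend on any guess. The following is immediate from (\ref{eq_guess}).

\begin{observation}\label{obs_zero}
Let $g$ be a guess sequence starting at $n$, and let $m>n$. Then $g(m)=0$ if and only if $m$ is unmarked and $g(m-1)\ne0$. In particular, this holds for $g=\G$ and every $m\ge1$.
\end{observation}

\begin{lemma}\label{lem_main}
If every $w$ consecutive positive integers include an unmarked position, then convergence occurs in at most $(d+1)w+d-1$ steps.
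\end{lemma}

\begin{proof}
Fix a starting position $n$ and let $q=\lfloor n/d\rfloor$. Choose an unmarked position $u$ with $q+2\le u\le q+w+1$. By Observation~\ref{obs_zero}, some $p\in\{u-1,u\}$ has $\G(p)=0$. Hence $dp$ is marked, and $n<dp\le n+d(w+1)$.

Let $m$ be the first unmarked position after $dp$, so that $m\le dp+w-1\le n+(d+1)w+d-1$. Then $m-1$ is marked and greater than $n$. By Observation~\ref{obs_zero}, every guess sequence $g$ starting at $n$ has $g(m-1)\ne0$, and therefore $g(m)=0$. So all these sequences agree from $m$ on.
\end{proof}

A position congruent to $1$ modulo $L$ has no division followers, so it is unmarked. We may therefore take $w=L$. This proves the first assertion of Theorem~\ref{thm_main}, and with it the main theorem of \cite{NR}.

The second assertion follows by taking $w=3$, as the next lemma allows. The halving step at the end of its proof was used for $D=\{2,3\}$ by Friman and Nivasch \cite[Section~4]{FN}.

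\begin{lemma}\label{lem_three}
If $|D|=2$, then no three consecutive positions are all marked.
\end{lemma}

\begin{proof}
Suppose that $m$, $m+1$, $m+2$ reach positions of value $0$ on division by $e_0,e_1,e_2\in D$, respectively. Consecutive integers are coprime, so $e_1$ differs from both $e_0$ and $e_2$. Since $|D|=2$ we get $e_0=e_2$, and this number divides both $m$ and $m+2$, so it equals $2$. Thus $\G(m/2)=\G(m/2+1)=0$, contrary to Observation~\ref{obs_zero}.
\end{proof}

\section{Comparison with experimental results}

Table~\ref{table_bounds} sets the bound $4d_1+2$ beside the largest numbers of steps that Nivasch and Rubinstein observed by computer, over starting positions up to $10^6$. The two coincide for four of the six pairs they report.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
$D$ & observed in \cite{NR} & proven in \cite{NR} & Theorem~\ref{thm_main}\\\hline
$\{2,3\}$ & 10 & 64 & 10\\
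$\{2,4\}$ & 5 & 19 & 10\\
$\{2,5\}$ & 10 & 23 & 10\\
$\{3,4\}$ & 14 & 149 & 14\\
$\{3,5\}$ & 13 & 231 & 14\\
$\{4,5\}$ & 18 & 406 & 18
\end{tabular}
\caption{\label{table_bounds}Steps to convergence in $\imark(\{1\},D)$. The middle columns are from \cite[Table~1]{NR}.}
\end{table}

For $D=\{2,3\}$, \cite[Figure~1]{NR} shows that $10$ steps are needed from position $564$. Here is a smaller example that can be checked by hand. The positions up to $34$ that have Grundy value $0$ are
\[
0,\ 2,\ 5,\ 7,\ 9,\ 11,\ 13,\ 16,\ 19,\ 23,\ 25,\ 28,\ 30,\ 34,
\]
so the positions $61,\ldots,67$ are unmarked. Start at $60$ with the seeds $0$ and $1$. By Observation~\ref{obs_zero}, the first guess sequence vanishes at $60,62,64,66$ and the second at $61,63,65,67$. Position $67$ has no division followers. The only division followers of $68$ and $69$ are $34$ and $23$, respectively, and both have value $0$. Hence at positions $67,68,69$ the first sequence reads $1,2,1$ and the second reads $0,1,2$. They still differ after $9$ steps, so the bound $10$ is optimal.

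\section{Concluding remarks}

Together with the algorithm of \cite{NR}, Theorem~\ref{thm_main} shows that the Grundy function of $\imark(\{1\},D)$ can be computed in polynomial time for each fixed finite nonempty $D$. This includes $D=\{2,3,5\}$, for which \cite{NR} gives only experimental evidence of convergence. We have not determined all the pairs $d_1<d_2$ for which the bound $4d_1+2$ is attained.

Our argument depends on the assumption $S=\{1\}$, under which agreement at a single position is enough. Some assumption on $S$ is needed, since $\imark(\{1,3\},\{2,3\})$ does not converge \cite[Section~5]{NR}. We leave open which other subtraction sets give convergence.

\end{document}
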